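# Total Variation Projection with Stable Dual Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—The projection of an $n\times n$ image on a total variation ball can be computed from a vector field that solves an $\ell^\infty$-penalized dual problem. The projection is 1-Lipschitz. This article asks how stable the field can be in the $\ell^\infty$ norm, uniformly in $n$, for images within unit distance of the ball. Exact dual solutions have no uniform modulus of continuity. We therefore let the norm of the field exceed its optimal value by $\varepsilon\leqslant1/2$. We construct such a field that depends only on the image, returns the exact projection, and moves by $O\big(t\sqrt{\log(e/t)}+(t/\varepsilon)\log(1/\varepsilon)\big)$ when the image moves by $t\leqslant1$. For small $\varepsilon$ and sufficiently fine dyadic grids, this bound, capped at a constant, is optimal up to the factor $\log(1/\varepsilon)$. The main tool is a closed-form bounded solution of the Bourgain–Brezis equation $\operatorname{div}v=F\in L^2$ on the square, with the best possible order of continuity on the unit ball.**

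***Index Terms*—Total variation, projection, duality, warm start, modulus of continuity, divergence equation.**

## I. Introduction

Total variation has been a standard image model since the work of Rudin, Osher and Fatemi [1]. Fadili and Peyré [2] use it as a constraint, and compute the projection

$$P(f)=\operatorname*{argmin}_{\|g\|_{\rm TV}\leqslant\tau}\|g-f\| \tag{1}$$

by duality, in the spirit of [3]. They find a vector field $u^\star$ that solves

$$\min_u\ \tfrac12\|f-\operatorname{div}(u)\|^2+\tau\|u\|_\infty , \tag{2}$$

and recover $P(f)=f-\operatorname{div}(u^\star)$.

The map $P$ is 1-Lipschitz at every resolution, which controls the divergence of $u^\star$. It does not control the field itself, which is generally not unique and is the variable that the algorithms update. We ask whether this field can be chosen to depend stably on $f$, in the norm that (2) penalizes, with bounds independent of the number of pixels.

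**Dual fields for warm starts.** Inverse problems require the projections of many nearby images, and [2] recommends starting each dual solve from the previous field. Convergence of such nested schemes is studied in [4]. Another option is to predict the field from the image alone, as is done for penalized denoising in [5]. The first strategy raises the question of how far the set of good fields moves with the image. The second raises the question of whether this set has a regular selection. We answer both.

**Dual fields for the divergence equation.** The solutions of (2) are the fields of least $\ell^\infty$ norm with divergence $f-P(f)$. This least norm is Meyer's $G$-norm [6]. Bourgain and Brezis [7] proved that $\operatorname{div}v=F$ has a bounded solution for every mean-zero $F\in L^2$ in dimension two, but that no bounded linear solution operator exists. The Bartle–Graves theorem [8] gives a continuous operator, without a modulus of continuity.

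Tadmor [9] builds bounded solutions by iterating problems of the form (2), and Cohen, DeVore and Tadmor [10] give explicit formulas. Recent work treats more general differential systems [11], [12]. To our knowledge, these works do not determine the best modulus of continuity, even when the norm of the field is not required to be nearly minimal.

**Contributions.** We consider images within unit distance of the ball, and fields that are $\varepsilon$-accurate in the sense of Section III. All constants are independent of $n$ and $\tau$.

- When the image moves by $t$, the set of $\varepsilon$-accurate fields moves by $O(\min\{1,t/\varepsilon\})$. For small $\varepsilon$, this order is attained on fine grids. The exact solution sets of arbitrarily close images can stay a constant distance apart (Theorem 3).
- For $\varepsilon\leqslant 1/2$, there is an $\varepsilon$-accurate selection with modulus $O\big(t\sqrt{\log(e/t)}+(t/\varepsilon)\log(1/\varepsilon)\big)$ for $t\leqslant1$ (Theorem 4).
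- For small $\varepsilon$ and fine enough dyadic grids, every such selection has modulus at least $c\min\{1,t\sqrt{\log(e/t)}+t/\varepsilon\}$ (Theorem 5).

At a fixed small accuracy, the optimal uniform modulus thus has order exactly $t\sqrt{\log(1/t)}$ as $t\to0$, and the optimal Lipschitz constant on dyadic grids has order $\sqrt{\log n}$. The dependence on $\varepsilon$ is determined up to one logarithm. Along the way, Theorems 1 and 2 determine the optimal modulus for the Bourgain–Brezis equation on the square.

## II. Notation and Discretization

The letters $c,C$ denote positive absolute constants, whose values may change between occurrences.

An image is a vector of $\mathbb R^N$, where $N=n\times n$ and $n\geqslant2$. A field is an element $u=(u_1,u_2)$ of $\mathcal U=\mathbb R^N\times\mathbb R^N$. We write $\|\cdot\|$ for Euclidean and $L^2$ norms, and $\|u\|_\infty=\max_{i,j}|u[i,j]|$, where $|\cdot|$ is the length in $\mathbb R^2$.

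The gradient $\nabla$ uses forward differences, set to zero when they leave the grid, and $\|f\|_{\rm TV}=\sum_{i,j}|\nabla f[i,j]|$. The operator $\operatorname{div}=-\nabla^*$ is

$$\operatorname{div}(u)[i,j]=u_1[i,j]-u_1[i-1,j]+u_2[i,j]-u_2[i,j-1],$$

where $u_1[-1,j]$, $u_1[n-1,j]$, $u_2[i,-1]$ and $u_2[i,n-1]$ are read as zero. For a mean-zero image $h$, let

$$\|h\|_G=\min\{\|u\|_\infty:\operatorname{div}(u)=h\}.$$

Let $\Omega=[0,1]^2$, and let $L^2_0$ be the mean-zero functions of $L^2(\Omega)$, extended by zero outside $\Omega$. Its subspace $\mathcal H_J$ consists of the functions that are constant on the dyadic squares of side $2^{-J}$.

We divide $\Omega$ into $N$ pixels and use three linear operators.

- The function $Ih$ equals $n\,h[i,j]$ on pixel $(i,j)$. The map $I$ is an isometry into $L^2(\Omega)$.
- For a continuous field $v$, the components of $\Pi v[i,j]$ are the mean of $v_1$ on the right edge of the pixel and the mean of $v_2$ on its top edge.
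- For $u\in\mathcal U$, the field $\mathcal Ru$ is the Raviart–Thomas interpolant. On each pixel, its first component is the affine function of $x_1$ going from $u_1[i-1,j]$ to $u_1[i,j]$, with the zero convention above. The second component is defined likewise.

Both $\Pi$ and $\mathcal R$ increase the sup norm by a factor at most $\sqrt2$. If $\operatorname{div}v\in L^2$ and $v$ has zero normal component on $\partial\Omega$, then

$$\operatorname{div}(\Pi v)=I^*\operatorname{div}v,\qquad \operatorname{div}(\mathcal Ru)=I\operatorname{div}(u). \tag{3}$$

For a field-valued map $U$ on a convex set, the modulus of continuity is

$$\omega_U(t)=\sup\{\|U(f)-U(f')\|_\infty:\|f-f'\|\leqslant t\}.$$

Subdividing segments gives $\omega_U(kt)\leqslant k\,\omega_U(t)$ for every positive integer $k$.

## III. Dual Solutions of the Projection

### A. Accurate Dual Fields

Fix $\tau>0$. The residual $r(f)=f-P(f)$ has mean zero and is 1-Lipschitz in $f$. Set $\lambda(f)=\|r(f)\|_G$. By [2, Proposition 1], every solution of (2) has divergence $r(f)$. The solution set is therefore $\mathcal D_0(f)$, where

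$$\mathcal D_\varepsilon(f)=\{u\in\mathcal U:\ \|\operatorname{div}(u)-r(f)\|\leqslant\varepsilon,\ \ \|u\|_\infty\leqslant\lambda(f)+\varepsilon\}.$$

We call the fields of $\mathcal D_\varepsilon(f)$ *$\varepsilon$-accurate*. We work on the convex set

$$\mathcal N=\{f\in\mathbb R^N:\|r(f)\|\leqslant1\}.$$

Any other bound on the residual reduces to this one by rescaling $f$, $\tau$ and $\varepsilon$. An *$\varepsilon$-accurate selection* is a map $U:\mathcal N\to\mathcal U$ such that $U(f)\in\mathcal D_\varepsilon(f)$ for all $f$.

### B. Images with a Prescribed Dual Field

The lower bounds use images whose projection is a step. For even $n$, let $g[i,j]=\tau/n$ if $j<n/2$, and $g[i,j]=0$ otherwise.

**Proposition 1.** *Let $v\in\mathcal U$ satisfy $\|v\|_\infty\leqslant\lambda$ and $v[i,n/2-1]=(0,\lambda)$ for all $i$. Then $f=g+\operatorname{div}(v)$ satisfies $P(f)=g$ and $\lambda(f)=\lambda$.*

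*Proof:* We have $\|g\|_{\rm TV}=\tau$ and $\langle\operatorname{div}(v),g\rangle=\lambda\tau$. If $\|g'\|_{\rm TV}\leqslant\tau$, then $\langle\operatorname{div}(v),g'\rangle\leqslant\lambda\tau$. Hence $\langle f-g,g'-g\rangle\leqslant0$, which characterizes the projection. Any $u$ with the same divergence as $v$ satisfies $\lambda\tau=-\langle u,\nabla g\rangle\leqslant\tau\|u\|_\infty$. ∎

## IV. A Stable Inverse of the Divergence

This section solves the divergence equation without asking for a nearly minimal norm. That requirement is restored in Section VI.

### A. Construction

Let $(\psi_\alpha)$ be the Haar orthonormal basis of $L^2_0$. It has three functions per dyadic square, and $\psi_\alpha$ is supported in a square $Q_\alpha$ of side $2^{-k_\alpha}$. We write $3Q_\alpha$ and $5Q_\alpha$ for its concentric dilates.

By Bogovskiĭ's theorem [13], a mean-zero function of $L^4(\Omega)$ is the divergence of a field in $W_0^{1,4}(\Omega)$. Extended by zero, this field is $1/2$-Hölder. Applying the theorem to the three mother wavelets and rescaling gives fields $\Psi_\alpha$, supported in $Q_\alpha$, such that on $\mathbb R^2$

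$$\operatorname{div}\Psi_\alpha=\psi_\alpha,\qquad|\Psi_\alpha(x)-\Psi_\alpha(z)|\leqslant C\,(2^{k_\alpha}|x-z|)^{1/2}. \tag{4}$$

Take a smooth function $\chi_0$ equal to 1 near $\Omega$ and compactly supported in $(-1,2)^2$. Let $W$ be the matrix field with columns $(\partial_2,-\partial_1)(x_2\chi_0)$ and $(-\partial_2,\partial_1)(x_1\chi_0)$. Composing $W$ with the homothety or translation that maps $Q_\alpha$ to $\Omega$ gives a matrix field $W_\alpha$. It has divergence-free columns, equals the identity on $Q_\alpha$, and vanishes outside the interior of $3Q_\alpha$.

With the convention $0/0=0$, define

$$S_0(F)=\sum_\alpha\langle F,\psi_\alpha\rangle\left(\Psi_\alpha-W_\alpha\,\frac{\int\Psi_\alpha F^2}{\int_{5Q_\alpha}F^2}\right). \tag{5}$$

The subtracted term does not change the divergence. If the energy of $F$ in $5Q_\alpha$ is concentrated near a point, this term nearly cancels $\Psi_\alpha$ there. Otherwise, the energy around that point drops at finer scales. A related alternative between concentration and decay is used on the dual side in [14], [12].

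To impose the boundary condition, let $\Gamma$ be the group generated by the reflections in the sides of $\Omega$, and set

$$S(F)(x)=\sum_{\gamma\in\Gamma}D\gamma\;S_0(F)(\gamma x). \tag{6}$$

Here $D\gamma$ is diagonal with entries $\pm1$. For $x\in\Omega$, at most nine terms are nonzero.

### B. Summation Along Nested Sets

The estimates on $S$ all come from the following lemma.

**Lemma 1.** *Let $E_1\supset\dots\supset E_J$ be measurable sets, and let $\psi_1,\dots,\psi_J$ be orthonormal, with $\psi_j$ supported in $E_j$. Let $\kappa_j$ be measurable fields such that $|\kappa_j|\leqslant2^{j-i}$ on $E_i$ whenever $i\geqslant j$. Put*

$$T_j(F)=\langle F,\psi_j\rangle\,\frac{\int_{E_j}\kappa_jF^2}{\int_{E_j}F^2}.$$

*(a) If $|\langle F,\psi_j\rangle|\leqslant\delta$ for all $j$, then $\sum_j|T_j(F)|\leqslant C\delta\log(e+\|F\|_{L^2(E_1)}/\delta)$. In particular, $\sum_j|T_j(F)|\leqslant C\|F\|_{L^2(E_1)}$ for every $F$.*

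*(b) $|T_j(F)-T_j(F')|\leqslant5\|F-F'\|_{L^2(E_j)}$.*

*(c) If $\|F\|,\|F'\|\leqslant1$ and $\|F-F'\|\leqslant t\leqslant1$, then*

$$\sum_j|T_j(F)-T_j(F')|\leqslant Ct\sqrt{\min\{J,\log(e/t)\}}.$$

*Proof:* Set $E_{J+1}=\emptyset$ and

$$m_j=\int_{E_j}F^2,\quad d_j=m_j-m_{j+1},\quad D_j(F)=\sum_{i\geqslant j}2^{j-i}d_i,\quad\theta_j=\frac{D_j(F)}{m_j}\leqslant1.$$

Then $\int_{E_j}|\kappa_j|F^2\leqslant D_j(F)$. Indices with $m_j=0$ are omitted below.

Let $\varphi\geqslant0$ be nonincreasing. We have $\varphi(m_j)\leqslant\varphi(m_i)$ for $j\leqslant i$, and $\varphi(m_i)\leqslant\varphi$ on $(m_{i+1},m_i]$. Therefore

$$\sum_j\varphi(m_j)D_j(F)\leqslant2\sum_i\varphi(m_i)d_i\leqslant2\int_0^{m_1}\varphi(s)\,ds. \tag{7}$$

Since $|T_j(F)|\leqslant\min\{\delta,\sqrt{m_j}\}\,\theta_j$, the choice $\varphi(s)=\min\{\delta/s,s^{-1/2}\}$ proves (a).

Let $\bar\kappa_j=m_j^{-1}\int_{E_j}\kappa_jF^2$, so that $|\bar\kappa_j|\leqslant\theta_j$. Where $m_j>0$, the derivative of $T_j$ in a direction $H$ is

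$$T_j'(F)H=\langle H,\psi_j\rangle\bar\kappa_j+\frac{2\langle F,\psi_j\rangle}{m_j}\int_{E_j}(\kappa_j-\bar\kappa_j)FH .$$

The Cauchy–Schwarz inequality gives

$$|T_j'(F)H|\leqslant\theta_j|\langle H,\psi_j\rangle|+2\sqrt{\theta_jD_j(H)}+\frac{2\theta_j}{\sqrt{m_j}}\int_{E_j}|FH|. \tag{8}$$

This is at most $5\|H\|_{L^2(E_j)}$. As $T_j$ is continuous and vanishes where $m_j=0$, we obtain (b).

For (c), let $K$ be the number of indices with $\|F\|_{L^2(E_j)}>2t$. On $E_{K+1}$, the norms of $F$ and $F'$ are at most $3t$. By (a), the indices $j>K$ contribute at most $Ct$.

For $j\leqslant K$, we bound (8) at an arbitrary point of the segment $[F,F']$, which we again call $F$. At this point $t^2<m_j\leqslant1$. Let $L=\min\{J,1+2\log(1/t)\}$. Using $d_i\leqslant m_i$ and (7) with $\varphi(s)=1/\max\{s,t^2\}$, we get

$$\sum_i\frac{d_i}{\max\{m_i,t^2\}}\leqslant L,\qquad\sum_{j\leqslant K}\theta_j\leqslant2L. \tag{9}$$

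We also have $\sum_j\langle H,\psi_j\rangle^2\leqslant\|H\|^2$ and $\sum_jD_j(H)\leqslant2\|H\|^2$. The first two terms of (8) thus sum over $j\leqslant K$ to at most $C\sqrt L\,\|H\|$.

The third terms sum to $2\int|FH|A$, where

$$A=\sum_{j\leqslant K}m_j^{-3/2}D_j(F)\,1_{E_j}.$$

On $E_i\setminus E_{i+1}$, only indices with $m_j\geqslant M_i:=\max\{m_i,t^2\}$ contribute. Applying (7) with $\varphi(s)=\max\{s,M_i\}^{-3/2}$ gives $A\leqslant6M_i^{-1/2}$ there. By (9), $\|FA\|^2\leqslant36L$.

Hence $\sum_{j\leqslant K}|T_j'(F)H|\leqslant C\sqrt L\,\|H\|$. Integrating along the segment proves (c). ∎

### C. Stability Analysis

**Theorem 1.** *For $F\in L_0^2$, the field $S(F)$ is continuous, has zero normal component on $\partial\Omega$, and satisfies $\operatorname{div}S(F)=F$ in $\Omega$. For $F,F'\in L^2_0$, the following hold.*

*(i) If $|\langle F,\psi_\alpha\rangle|\leqslant\delta$ for all $\alpha$, then $\|S(F)\|_\infty\leqslant C\delta\log(e+\|F\|/\delta)$. In particular, $\|S(F)\|_\infty\leqslant C\|F\|$.*

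*(ii) If $\|F\|,\|F'\|\leqslant1$ and $\|F-F'\|\leqslant t\leqslant1$, then*

$$\|S(F)-S(F')\|_\infty\leqslant Ct\sqrt{\log(e/t)}.$$

*If also $F,F'\in\mathcal H_J$, then $\log(e/t)$ may be replaced by $J$.*

*(iii) For every $n$, $\ \frac1n\|\Pi S(F)-\Pi S(F')\|\leqslant C\|F-F'\|$.*

*Proof:* Fix $x\in\mathbb R^2$. At each level, at most 27 indices $\alpha$ have $x$ in the interior of $3Q_\alpha$. Distribute all such indices among at most 54 sequences $\alpha_1,\alpha_2,\dots$ whose levels satisfy $k_{j+1}\geqslant k_j+2$.

For one of these sequences, put

$$E_j=5Q_{\alpha_j},\qquad\kappa_j(z)=W_{\alpha_j}(x)\big(\Psi_{\alpha_j}(x)-\Psi_{\alpha_j}(z)\big).$$

The set $E_j$ lies between the squares centered at $x$ with half-sides $2^{-k_j}$ and $4\cdot2^{-k_j}$. The sets are therefore nested, and (4) gives $|\kappa_j|\leqslant C2^{j-i}$ on $E_i$ for $i\geqslant j$. Since $W_\alpha\Psi_\alpha=\Psi_\alpha$, the term of index $\alpha_j$ in $S_0(F)(x)$ is $T_j(F)$. After dividing $\kappa_j$ by a constant, Lemma 1 applies to every finite part of the sequence.

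By Lemma 1(a), the levels $k$ and above contribute at most $C\|F\|_{L^2(B(x,6\cdot2^{-k}))}$, where $B$ denotes a disc. This tends to zero uniformly in $x$. Hence (5) converges uniformly to a continuous field with divergence $F$.

The field (6) has divergence $\sum_\gamma F\circ\gamma$, which equals $F$ in $\Omega$. Its normal component vanishes on each side by reflection symmetry. Parts (a) and (c) of the lemma give (i) and (ii). For data in $\mathcal H_J$, only $J$ levels contribute.

For $x,z\in\Omega$ we have $|x-z|\leqslant|\gamma x-z|$. Part (b) therefore gives

$$|S(F)(x)-S(F')(x)|\leqslant C\sum_{k\geqslant0}\|F-F'\|_{L^2(B(x,6\cdot2^{-k}))}.$$

Let $\mu$ be $1/n$ times the length measure on the grid lines in $\Omega$. Then $\mu(B(z,s))\leqslant Cs$. By Fubini's theorem, the term of index $k$ has $L^2(\mu)$ norm at most $C2^{-k/2}\|F-F'\|$. Since $\frac1n\|\Pi v\|\leqslant\|v\|_{L^2(\mu)}$, summing over $k$ proves (iii). ∎

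For a mean-zero image $h$, the field $\Pi S(Ih)$ has divergence $h$ by (3), and its entries on the outer edges are zero. This recovers the dual form of the discrete Sobolev inequality,

$$\|h\|_G\leqslant C\|h\|. \tag{10}$$

**Remark 1.** *The existence of some field with the bound in (i) is the dual counterpart of the weak-$\ell^1$ estimate for Haar coefficients in [15]. What we need is that a single operator satisfies both (i) and (ii).*

### D. Optimality

The modulus in Theorem 1 cannot be improved, even if the equation is only solved approximately. We linearize by averaging, an idea that goes back to Lindenstrauss [16], and then prove a quantitative form of the linear obstruction of [7].

**Theorem 2.** *There is an absolute constant $\eta_0>0$ with the following property. Let $0<t\leqslant1$ and $J=\max\{1,\lfloor\log_{32}(1/t)\rfloor\}$. Let $V$ map the unit ball of $\mathcal H_J$ into $L^\infty(\Omega;\mathbb R^2)$, with $\|\operatorname{div}V(F)-F\|\leqslant\eta_0$ for all $F$, the divergence being taken in the interior of $\Omega$. Then*

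$$\omega_V(t)\geqslant c\,t\sqrt{\log(e/t)}.$$

*Proof:* By monotonicity we may assume $t\leqslant1/32$, so that $t\leqslant32^{-J}$. We may also assume that $\omega:=3\omega_V(t)$ is finite. The diameter of the range of $V$ is at most $\omega/t$.

Compose $V$ with a Borel nearest-point map onto a finite net of the ball, of mesh $\min\{t,\eta_0\}$. The new map, still called $V$, is Borel and takes finitely many values. Its modulus at $t$ is at most $\omega$, and its error $e(F)=\operatorname{div}V(F)-F$ has norm at most $2\eta_0$.

*1) Linearization.* Let $Q$ range over the dyadic squares of levels $0,\dots,J-1$. Let $h_Q$ equal $1$ on the left half of $Q$, $-1$ on the right half, and $0$ elsewhere. These functions are orthogonal, with $\|h_Q\|^2=|Q|$ and $\sum_Q|Q|=J$.

Fix a smooth probability density $p$ supported in $[-1,1]$, with $\int p'^2/p<\infty$. Take independent variables $s_Q$ with density $p$, and set

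$$X=\sigma\sum_Qs_Qh_Q,\qquad\sigma=\frac1{2\sqrt J}.$$

Then $\|X\|\leqslant1/2$. For $F$ in the span of the $h_Q$ with $\|F\|<1/2$, define the smooth map $\bar V(F)=\mathbb E\,V(F+X)$. Let $T$ be its derivative at $0$.

A unit vector $F=\sum y_Qh_Q$ satisfies $(\sum|y_Q|)^2\leqslant\sum|Q|^{-1}\leqslant16^J$. Differentiating the density twice bounds the second derivative of $\bar V$ in this direction by

$$C\,16^J\sigma^{-2}\,\omega/t\leqslant C\omega/t^2.$$

Since $\|\bar V(tF)-\bar V(0)\|_\infty\leqslant\omega$, Taylor's formula yields

$$\|T\|_{L^2\to L^\infty}\leqslant C\omega/t. \tag{11}$$

*2) A lower bound on $T$.* The variables $\zeta_Q=-p'(s_Q)/p(s_Q)$ are independent and centered, have bounded variance, and satisfy $\mathbb E\,\zeta_Qs_Q=1$. Differentiating the density once gives $Th_Q=\sigma^{-1}\mathbb E[\zeta_QV(X)]$, and hence

$$\operatorname{div}Th_Q=h_Q+\sigma^{-1}\mathbb E[\zeta_Q\,e(X)].$$

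Rescaling one test function gives smooth functions $\varphi_Q$, compactly supported inside $Q$, with

$$\langle h_Q,\varphi_Q\rangle=|Q|,\qquad|\varphi_Q|\leqslant C,\qquad|\nabla\varphi_Q|\leqslant C|Q|^{-1/2}.$$

By independence, $\mathbb E\|\sum\zeta_Q\varphi_Q\|^2\leqslant CJ$. For small enough $\eta_0$, it follows that

$$\Sigma:=\sum_Q\langle\operatorname{div}Th_Q,\varphi_Q\rangle\geqslant J-C\sigma^{-1}\eta_0\sqrt J\geqslant J/2 .$$

For $x\in\Omega$ and $l=1,2$, let $F_{x,l}=\sum_Q\partial_l\varphi_Q(x)\,h_Q$. At most one square per level contributes, so $\|F_{x,l}\|^2\leqslant CJ$. Since $T$ has a finite-dimensional domain, for almost every $x$ the bound $|TF(x)|\leqslant\|T\|\|F\|$ holds for all $F$. Integration by parts gives

$$\Sigma=-\sum_{l=1}^2\int_\Omega(TF_{x,l})_l(x)\,dx\leqslant C\sqrt J\,\|T\|.$$

Thus $\|T\|\geqslant c\sqrt J$, and (11) concludes the proof. ∎

## V. Warm Starts

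We now ask how far a given dual field must move when the image changes.

**Theorem 3.** *There are absolute constants $C,c,c_1>0$ such that the following hold for every $\tau>0$.*

*(i) Let $0<\varepsilon\leqslant1$ and $f,f'\in\mathcal N$. For every $u\in\mathcal D_\varepsilon(f)$, there is $u'\in\mathcal D_\varepsilon(f')$ with*

$$\|u-u'\|_\infty\leqslant C\min\{1,\|f-f'\|/\varepsilon\}.$$

*(ii) Let $0<\rho\leqslant1/4$, and let $n\geqslant n_0(\rho)$ be even. There are $f,f'\in\mathcal N$ with $P(f)=P(f')$ and $\|f-f'\|\leqslant\rho$ such that, for $0\leqslant\varepsilon\leqslant c_1\rho$,*

$$\|u-u'\|_\infty\geqslant c\qquad\text{for all }u\in\mathcal D_\varepsilon(f),\ u'\in\mathcal D_\varepsilon(f').$$

*Proof:* Part (i) is Robinson's convexity argument [17]. Put $t=\|f-f'\|$. By (10), $u\in\mathcal D_{\varepsilon+Ct}(f')$. Take $u^\star\in\mathcal D_0(f')$ and $s=Ct/(\varepsilon+Ct)$. Then $u'=(1-s)u+su^\star$ lies in $\mathcal D_\varepsilon(f')$. Both $u$ and $u^\star$ are bounded by an absolute constant, which proves (i).

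For (ii), we build a channel with a neck of width about $\rho$. The field is saturated on both walls, so an additional flux of order $\rho$ has to pass through the neck.

*1) The channel.* Use coordinates $(x,y)\in[-\frac12,\frac12]^2$, and set

$$q(x)=(\rho^2+\sin^2\pi x)^{1/2},\qquad w(x)=\tfrac1{24}\big(\sqrt{\rho q}+q^2\big).$$

The function $q$ is comparable to $\rho+|x|$, with $|q'|\leqslant C$ and $|q''|\leqslant C/q$. Consequently,

$$\rho/24\leqslant w\leqslant q/8<1/4,\quad|w'|\leqslant Cw/q,\quad|w''|\leqslant Cw/q^2,\quad w'(\pm\tfrac12)=0.$$

Fix a smooth function $0\leqslant\chi\leqslant1$, equal to 1 on $[-\frac14,\frac14]$ and compactly supported in $(-\frac12,\frac12)$. Fix a smooth function $\beta$ of integral 1, compactly supported in $(0,1)$. Define

$$p=\frac{w'}w\min\{y_+,w\}\,\chi(y/q),\qquad\nu=\frac{(-p,1)}{\sqrt{1+p^2}},$$

$$z=c_2\,\chi(x)\,\frac\rho w\,\beta(y/w)\,(1,p),\qquad v=\chi(y)(1-|z|^2)\,\nu .$$

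The absolute constant $c_2>0$ is chosen so that $|z|\leqslant1$.

Since $v\perp z$, we have $|v|\leqslant1$ and $|v+z|\leqslant1$. Both fields are Lipschitz and piecewise smooth, with zero normal component on the boundary of the square. The field $z$ vanishes near the walls $y=0$ and $y=w(x)$. On each wall, $v$ is the upward unit normal.

We claim that

$$\|\operatorname{div}v\|\leqslant C,\qquad\|\operatorname{div}z\|\leqslant C\rho. \tag{12}$$

The function $p$ vanishes outside $0<y<q$, and satisfies $|p|\leqslant Cw/q$, $|p_x|\leqslant Cw/q^2$ and $|p_y|\leqslant C/q$. As $|\operatorname{div}\nu|\leqslant|p_x|+|pp_y|$,

$$\|\operatorname{div}\nu\|^2\leqslant C\int\frac{w^2}{q^3}\,dx\leqslant C\int\Big(\frac\rho{q^2}+q\Big)dx\leqslant C.$$

In the channel $0<y<w$, we have $|z|\leqslant C\rho/w$ and $|\nabla z|\leqslant C\rho/w^2$. Thus

$$\big\|\nabla|z|^2\big\|^2\leqslant C\int\frac{\rho^4}{w^5}\,dx\leqslant C\rho^{3/2}\int q^{-5/2}\,dx\leqslant C.$$

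These two estimates give the first bound in (12).

The field $w^{-1}\beta(y/w)(1,yw'/w)$ is divergence-free, so $\operatorname{div}z=c_2\rho\,\chi'(x)\beta(y/w)/w$. Since $w\geqslant c$ wherever $\chi'(x)\neq0$, the second bound follows.

*2) The images.* Sample $v$ and $z$ at the top right corner of each pixel to obtain $v^n,z^n\in\mathcal U$. By dominated convergence, the norms of their discrete divergences tend to those in (12). Set

$$f=g+\lambda\operatorname{div}(v^n),\qquad f'=g+\lambda\operatorname{div}(v^n+z^n),$$

where $\lambda>0$ is a small absolute constant. Proposition 1 gives $P(f)=P(f')=g$ and $\lambda(f)=\lambda(f')=\lambda$. For large even $n$, both images lie in $\mathcal N$ and $\|f-f'\|\leqslant\rho$.

It suffices to treat $\varepsilon=c_1\rho$. Let $d_n$ be the $\ell^\infty$ distance between $\mathcal D_\varepsilon(f)$ and $\mathcal D_\varepsilon(f')$, which does not depend on $\tau$. We must bound $d=\liminf d_n$ from below.

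Choose pairs of fields at distance $d_n$. By (10), corrections of size $C\varepsilon$ make their divergences exact. Divide the corrected fields by $\lambda$ and regard them as piecewise constant. Along a subsequence realizing $d$, they have weak-$*$ limits $u,u'$. For some $\varepsilon'\leqslant C\varepsilon$, these satisfy

$$|u|,|u'|\leqslant1+\varepsilon',\qquad\|u'-u\|_\infty\leqslant C(d+\varepsilon).$$

Summing by parts against samples of a function $\phi$, smooth on the closed square, and passing to the limit gives

$$\int(u-v)\cdot\nabla\phi=\int(u'-v-z)\cdot\nabla\phi=0. \tag{13}$$

*3) The flux through the walls.* Fix a smooth nondecreasing function $\Theta$, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. For small $\eta>0$, put

$$\phi_0=\Theta(y/\eta),\qquad\phi_1=\Theta((y-w)/\eta).$$

For $l=0,1$, the function $e_l=(1+\varepsilon')|\nabla\phi_l|-u\cdot\nabla\phi_l$ is nonnegative. By (13), its integral is unchanged when $u$ is replaced by $v$. As $\eta\to0$, this integral tends to $\varepsilon'$ times the length of the wall.

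The same holds for the function $e_l'$ defined from $u'$. Since $(u'-u)\cdot\nabla\phi_l=e_l-e_l'$,

$$\limsup_{\eta\to0}\int|(u'-u)\cdot\nabla\phi_l|\leqslant C\varepsilon. \tag{14}$$

*4) The flux through the neck.* Let $\zeta(x)=\Theta(x/\rho)$ and $\phi=\zeta\,(\phi_0-\phi_1)$. For small $\eta$, we have $\phi_0-\phi_1=1$ near the support of $z$. Hence (13) gives

$$\int(u'-u)\cdot\nabla\phi=\int z_1\zeta'=c_2\rho .$$

The terms in which the derivative falls on $\phi_0$ or $\phi_1$ are controlled by (14). Since $\int(\phi_0-\phi_1)\,dy=w$, the remaining term is at most

$$\|u'-u\|_\infty\int\zeta'w\,dx\leqslant C\rho\,(d+\varepsilon).$$

Thus $c_2\rho\leqslant C\rho\,d+C\varepsilon$. For small enough $c_1$, this gives $d\geqslant c$. ∎

**Remark 2.** *Taking $\varepsilon=0$ in (ii) shows that exact dual solutions have no modulus of continuity that is uniform in $n$. Taking $\rho=\varepsilon/c_1$ and dividing $[f,f']$ into steps of length at most $t$ shows that the order in (i) is optimal for small $\varepsilon$.*

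**Remark 3.** *The constants in the rates of [2] involve Euclidean distances. For $\rho\leqslant1/64$, repeat the proof with these distances and $\zeta=\Theta(x/\rho^{1/3})$. The last term is then at most $(\int\zeta'^2w)^{1/2}\|u'-u\|\leqslant C\rho^{1/6}\|u'-u\|$. The fields in (ii) therefore also satisfy $\frac1n\|u-u'\|\geqslant c\rho^{5/6}$ for large $n$. Exact dual solutions are thus not uniformly Lipschitz in the root mean square norm either.*

## VI. Dual Fields That Depend Only on the Image

The field $u'$ in Theorem 3(i) depends on the previous field. We now remove this dependence.

### A. A Nearly Optimal Selection

The field $\Pi S(Ir(f))$ is stable, but its norm may be far from $\lambda(f)$. We therefore round the residual at random, average exact minimizers over the rounding, and apply $S$ only to the bias. Obtaining Lipschitz maps by averaging over random discretizations is a known device, see for instance [18].

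Fix $\delta>0$. Write a real number as $a=(m+s)\delta$, with $m\in\mathbb Z$ and $0\leqslant s<1$. Let $p_a$ be the law on $\delta\mathbb Z$ given by

$$p_a(m\delta)=\cos^2(\pi s/2),\qquad p_a((m+1)\delta)=\sin^2(\pi s/2). \tag{15}$$

Let $\mathcal Z$ be the countable set of finite Haar sums with coefficients in $\delta\mathbb Z$. For each $X\in\mathcal Z$, fix a field $u^\circ(X)$ with divergence $I^*X$ and $\ell^\infty$ norm $\|I^*X\|_G$.

---

**Algorithm 1:** Definition of the stable dual field.

**Initialization:** given $f\in\mathcal N$, set $F=Ir(f)$ and $a_\alpha=\langle F,\psi_\alpha\rangle$.

1) *Rounding step:* let $\xi_\alpha$ be independent with laws $p_{a_\alpha}$, and set $X=\sum_\alpha\xi_\alpha\psi_\alpha$.
2) *Bias step:* set $Y=F-\mathbb EX$.

**Output:** $U(f)=\mathbb E\,u^\circ(X)+\Pi S(Y)$.

---

**Theorem 4.** *Let $n\geqslant2$, $\tau>0$ and $0<\varepsilon\leqslant1/2$. Take $\delta=c\,\varepsilon/\log(1/\varepsilon)$, with a small enough absolute constant $c$. Then, for all $f\in\mathcal N$,*

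$$f-\operatorname{div}(U(f))=P(f),\qquad\|U(f)\|_\infty\leqslant\lambda(f)+\varepsilon .$$

*For $0<t\leqslant1$,*

$$\omega_U(t)\leqslant C\min\Big\{1,\ t\sqrt{\log(e/t)}+\frac t\varepsilon\log\frac1\varepsilon\Big\}. \tag{16}$$

*If $n$ is a power of two, $\log(e/t)$ may be replaced by $\log n$. For every $n$ and all $f,f'\in\mathcal N$,*

$$\frac1n\|U(f)-U(f')\|\leqslant\frac C\varepsilon\log\frac1\varepsilon\;\|f-f'\|. \tag{17}$$

*Proof:* *1) The rounding.* By (15), $a\mapsto\sqrt{p_a}$ is a continuous curve of speed $\pi/(2\delta)$ in $\ell^2(\delta\mathbb Z)$. Therefore

$$\|\sqrt{p_a}-\sqrt{p_{a'}}\|\leqslant\frac\pi{2\delta}|a-a'|. \tag{18}$$

Taking $a'=0$ gives $\mathbb P(\xi_\alpha\neq0)\leqslant(\pi a_\alpha/2\delta)^2$. These probabilities are summable, so $X\in\mathcal Z$ almost surely.

We always have $|\xi_\alpha-a_\alpha|\leqslant\delta$. When $|a_\alpha|\leqslant\delta$, we also have $\mathbb E\xi_\alpha^2\leqslant(\pi a_\alpha/2)^2$. It follows that $\mathbb E(\xi_\alpha-a_\alpha)^2\leqslant9a_\alpha^2$ for every $\alpha$, and hence

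$$\mathbb E\|X-F\|^2\leqslant9,\qquad\mathbb E\|u^\circ(X)\|_\infty^2\leqslant C. \tag{19}$$

The second bound uses (10). In particular, the expectations in Algorithm 1 exist.

The Haar coefficients of $Y$ are $b(a_\alpha)$, where $b(a)=\delta(s-\sin^2(\pi s/2))$. The function $b$ is continuous and satisfies $b(0)=0$, $|b|\leqslant\delta$ and $|b'|=|1-\frac\pi2\sin\pi s|\leqslant1$. Using primes for the objects associated with $f'$, we obtain

$$\|Y\|\leqslant1,\qquad\|Y-Y'\|\leqslant\|f-f'\|. \tag{20}$$

*2) Accuracy.* By (3), $\operatorname{div}(U(f))=I^*(\mathbb EX+Y)=r(f)$. Since $I^*X=r(f)+I^*(X-F)$, Theorem 1(i) gives

$$\|u^\circ(X)\|_\infty\leqslant\lambda(f)+C\delta\log(e+\|X-F\|/\delta).$$

Take expectations, using Jensen's inequality and (19), and apply Theorem 1(i) to $Y$ as well. This yields

$$\|U(f)\|_\infty\leqslant\lambda(f)+C\delta\log(e+3/\delta)\leqslant\lambda(f)+\varepsilon.$$

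By (10), this also shows that $\omega_U\leqslant C$.

*3) Stability.* Let $\mathsf p,\mathsf p'$ be the laws of $X,X'$ on $\mathcal Z$, and put $A_\alpha=\langle\sqrt{p_{a_\alpha}},\sqrt{p_{a'_\alpha}}\rangle\in[0,1]$. Both laws are products, so (18) gives

$$\|\sqrt{\mathsf p}-\sqrt{\mathsf p'}\|^2=2\Big(1-\prod_\alpha A_\alpha\Big)\leqslant2\sum_\alpha(1-A_\alpha)\leqslant\frac{\pi^2}{4\delta^2}\|f-f'\|^2 .$$

Write $\mathsf p-\mathsf p'=(\sqrt{\mathsf p}-\sqrt{\mathsf p'})(\sqrt{\mathsf p}+\sqrt{\mathsf p'})$. The Cauchy–Schwarz inequality and (19) give

$$\|\mathbb E\,u^\circ(X)-\mathbb E\,u^\circ(X')\|_\infty\leqslant\sum_{Z\in\mathcal Z}\|u^\circ(Z)\|_\infty\,|\mathsf p(Z)-\mathsf p'(Z)|\leqslant\frac C\delta\|f-f'\|.$$

Together with (20) and Theorem 1(ii), this proves (16). If $n=2^J$, then $Y,Y'\in\mathcal H_J$, which gives the variant with $\log n$. Finally, (17) follows from Theorem 1(iii) and the inequality $\frac1n\|u\|\leqslant\|u\|_\infty$. ∎

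**Remark 4.** *Algorithm 1 defines a deterministic map, but it averages many exact solves. We do not propose it as a faster projection method.*

### B. Lower Bound for All Selections

**Theorem 5.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\tau>0$, $0<\varepsilon\leqslant\varepsilon_0$ and $0<t\leqslant1$, and let $n\geqslant n_0(t,\varepsilon)$ be a power of two. Every $\varepsilon$-accurate selection $U$ satisfies*

$$\omega_U(t)\geqslant c\min\Big\{1,\ t\sqrt{\log(e/t)}+\frac t\varepsilon\Big\}. \tag{21}$$

*Moreover, for every power of two $n\geqslant8$, every $\varepsilon_0$-accurate selection has Lipschitz constant at least $c\sqrt{\log n}$ from $\ell^2$ to $\ell^\infty$.*

*Proof:* Assume $\varepsilon_0\leqslant c_1/4$ and set $\rho=\varepsilon/c_1$. For large $n$, Theorem 3(ii) gives $\omega_U(\rho)\geqslant c$. For $t<\rho$, we have $\omega_U(\rho)\leqslant(2\rho/t)\,\omega_U(t)$. Hence

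$$\omega_U(t)\geqslant c\min\{1,t/\varepsilon\}. \tag{22}$$

Now take $J$ as in Theorem 2, and assume only that $n\geqslant2^{J+2}$ is a power of two. Define

$$v_0[i,j]=\tfrac14\big(0,\ 1-|2(j+1)/n-1|\big).$$

This field has norm $1/4$, equals $(0,1/4)$ on the row $j=n/2-1$, and satisfies $\|\operatorname{div}(v_0)\|=1/2$. On the corner block $0\leqslant i,j<n/4$, its length is at most $1/8$.

For $F$ in the unit ball of $\mathcal H_J$, define the image $h_F$ by $Ih_F(x)=4c_0F(4x)$. It is supported in the corner block, has mean zero, and has norm $c_0\|F\|$. Apply (10) on this block. For a small absolute constant $c_0\leqslant1/2$, we obtain a field $v$ supported in the block with $\operatorname{div}(v)=h_F$ and $\|v\|_\infty\leqslant1/8$.

Proposition 1 applies to $v_0+v$. The image

$$f_F=g+\operatorname{div}(v_0)+h_F$$

therefore has residual $\operatorname{div}(v_0)+h_F$ and belongs to $\mathcal N$. For $x\in\Omega$, set

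$$V(F)(x)=c_0^{-1}\,\mathcal R\big(U(f_F)-v_0\big)(x/4).$$

By (3), $\|\operatorname{div}V(F)-F\|\leqslant\varepsilon/c_0$. We also have $\omega_V(t)\leqslant C\omega_U(t)$. If $\varepsilon_0\leqslant c_0\eta_0$, Theorem 2 gives

$$\omega_U(t)\geqslant c\,t\sqrt{\log(e/t)}. \tag{23}$$

Together, (22) and (23) prove (21). For the last assertion, use (23) with $J=\log_2n-2$ and $t=32^{-J}$. ∎

**Remark 5.** *Theorem 5 makes no assumption on how the field is produced. It covers a deterministic solver with a fixed initialization, and a trained predictor, provided that the output is $\varepsilon$-accurate on all of $\mathcal N$. By Theorem 3(i), a rule that may also use the previous field can avoid the factor $\sqrt{\log n}$.*

## Conclusion

The dual field of the total variation projection is less stable than the projection. For images within unit distance of the ball, exact solutions have no resolution-independent modulus in $\ell^\infty$. At a fixed small accuracy, a field can follow a changing image with a uniform Lipschitz bound if it may depend on its previous value. If it must depend on the image alone, the best uniform modulus has order $t\sqrt{\log(1/t)}$, as for the Bourgain–Brezis equation on the square.

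We have not determined whether the factor $\log(1/\varepsilon)$ between (16) and (21) is necessary. It also remains to find a selection with the same stability that costs no more than one dual solve.
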